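# Which linear networks have exactly solvable training dynamics?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solutions of linear networks are a basic tool in the theory of deep learning. Apart from initializations aligned with the data and networks of rank one, the known solutions need two layers, whitened inputs and a relaxed balanced initialization. We ask whether these restrictions can be lifted. We call a network exactly solvable if, on a level set of its conservation laws, the end-to-end matrix is a differentially algebraic function of time and of the initialization. This allows any finite formula, explicit or implicit, built from algebraic, elementary, Bessel, hypergeometric, elliptic or Painlevé functions. For two layers and almost every target, we prove that solvability holds exactly when the inputs are whitened and the initialization is relaxed balanced, or satisfies the analogue of this condition for wide networks. For three or more layers, solvability fails at every initialization of rank at least two, including balanced ones. The proof uses conservation laws and intrinsic dynamics to turn a hypothetical formula into a solution of a planar system, which differential Galois theory then excludes.

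## 1 Introduction

When can the training trajectory of a neural network be written down? We answer this question for linear networks trained by gradient flow on the square loss.

**Exact solutions.** Saxe et al. (2014) integrated the dynamics when the weights start aligned with the singular vectors of the data, so that the modes decouple. They also pointed out the difficulty of general initializations. Fukumizu (1998) solved a non-aligned case by reducing it to a matrix Riccati equation. This method was developed by Tarmoun et al. (2021), Braun et al. (2022) and Dominé et al. (2025), and Kunin et al. (2024) treated a single hidden neuron.

These non-aligned solutions share three assumptions: two layers, a scalar input covariance, and a scalar imbalance between the layers. To our knowledge, it has remained open whether the assumptions are artifacts of the method, and no impossibility result was available.

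**Conservation laws and intrinsic dynamics.** Our starting point is Marcotte et al. (2026). They restrict training to a level set of the conservation laws and study all losses at once, through the Lie algebra generated by the gradients of the end-to-end map (see also Marcotte et al., 2023). This tells them when the dynamics is *intrinsic*, meaning that it closes in the end-to-end matrix. For two layers of moderate width, this singles out the relaxed balanced initializations. Tao (2026) studies such closure further, and Zhang and Peyré (2026) use the closed dynamics of the two-layer Gram matrix to prove convergence rates.

These works ask whether a reduced equation exists, and we ask whether training can be integrated. A formula that is valid for many targets can be transported along the gradient fields of *all* losses, out to infinity in the level set. There the dynamics has intrinsic pieces of dimension two or three, even if the original dynamics was not intrinsic.

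**Non-integrability.** Higher variational equations were used as obstructions to integrability by Morales-Ruiz et al. (2007), and to reducibility by Casale and Weil (2018). Our planar criterion is a version of the classification of first integrals due to Singer (1992) and Casale (2006). Passing to limits of equations goes back to Painlevé; see Casale and Davy (2022) for a modern form. We prove the versions that we need.

**Our main contributions.** We define exact solvability and a weaker *finite type* property, and show

$$\text{Exact solvability}\implies\text{Finite type}\implies\text{D-algebraic intrinsic dynamics}.$$

We prove that finite type propagates to an invariant cone (Theorem 2.8), and give a criterion that refutes the last property (Theorem 2.12). We deduce that:

- non-whitened inputs prevent solvability at every depth (Theorem 3.1);
- the solvable two-layer networks are exactly those covered by the Riccati reduction (Theorem 3.3);
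- depth at least three prevents solvability at every initialization of rank at least two (Theorem 3.4);
- unless input and output are both scalar, the only network solvable from a random initialization has one hidden neuron and whitened inputs (Theorem 3.5).

## 2 Exact solvability of linear networks

Let $L\ge2$ and $\theta=(U_L,\dots,U_1)\in\mathbb R^D$, with arbitrary hidden widths. Set $\phi(\theta)=U_L\cdots U_1\in\mathbb R^{n\times m}$. Up to a constant, the square loss is $\frac12\langle \phi\Sigma,\phi\rangle-\langle Y,\phi\rangle$. Here $\Sigma\succ0$ is the input covariance, and the *target* $Y$ is the input-output correlation. The inputs are *whitened* if $\Sigma$ is a multiple of $I$.

For a matrix $E$, let $\chi_E=\nabla\langle E,\phi\rangle$. Gradient flow reads
$$\dot\theta=\chi_{Y-\phi(\theta)\Sigma}(\theta).\tag{1}$$
We write $Z(t,\theta)$ for the end-to-end matrix at time $t$ when training starts at $\theta$. It is analytic and defined for all $t\ge0$.

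Every $\chi_E$ preserves the conservation laws $\mathbf h(\theta)=(U_{j+1}^\top U_{j+1}-U_jU_j^\top)_{j<L}$, hence the level set $\mathcal M_{\theta_0}=\{\mathbf h=\mathbf h(\theta_0)\}$. A parameter is *balanced* if $\mathbf h=0$, and *relaxed balanced* if each component of $\mathbf h$ is a multiple of $I$.

### 2.1 What counts as an exact solution?

**Definition 2.1 (D-algebraic germ).** An analytic germ of several variables, possibly vector-valued, is *D-algebraic* if its partial derivatives of all orders generate a field of finite transcendence degree over $\mathbb C$.

In one variable, these are the solutions of algebraic differential equations. They include all the functions listed in the abstract.

**Lemma 2.2.** D-algebraic germs are stable under arithmetic operations, differentiation, integration of closed 1-forms, solution of polynomial equations, composition and local inversion.

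**Definition 2.3 (Exact solvability).** Given $(\Sigma,Y)$, the network is *exactly solvable at $\theta_0$* if, for some $t_1\ge0$, a D-algebraic germ at $(t_1,\theta_0)$ coincides with $Z$ on $\mathbb R\times\mathcal M_{\theta_0}$.

The formula is only required to hold locally and on one level set. It may depend arbitrarily on $\Sigma$, $Y$ and $\mathbf h(\theta_0)$.

**Example 2.4 (The Riccati solution).** Let $L=2$, and set
$$W=\begin{pmatrix}U_2\\U_1^\top\end{pmatrix},\quad G=WW^\top,\quad J=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix},\quad H=GJ,\quad \hat E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.$$
The field $\chi_E$ acts by $\dot W=\hat EW$, so
$$\chi_E:\quad \dot G=\hat EG+G\hat E.\tag{2}$$
Since $\hat EJ=-J\hat E$, the matrix $H$ evolves by conjugation. The off-diagonal part of $G$ is $\hat Z=\frac12(G-JGJ)$.

Suppose that $\Sigma=I$ and that $H^2=sH-pI$ initially. Then (1) becomes
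$$\dot G=AG+GA-G^2-pI,\qquad A=\hat Y+\tfrac s2J,$$
whose solution is
$$G(t)=PQ^{-1},\qquad \begin{pmatrix}P\\Q\end{pmatrix}=\exp\left(t\begin{pmatrix}A&-pI\\I&-A\end{pmatrix}\right)\begin{pmatrix}G(0)\\I\end{pmatrix}.\tag{3}$$
This is D-algebraic. The case $p=0$ is the known relaxed balanced solution.

**Remark 2.5 (Scope).** Definition 2.3 does not cover general infinite series. It also does not cover general integrals depending on parameters that vary *within* the level set, such as a Gamma function of the weights. Our results make no claim about these representations, or about averages in large-size limits.

### 2.2 Moving along the level sets

All objects in (1) are polynomial, so we allow complex $\theta,\Sigma,Y,E$. A *word* is a finite composition of the derivations $\partial_t$ and $\chi_E$. A *response* is a word applied to an entry of $Z$.

**Definition 2.6 (Finite type property).** Responses $F_0,\dots,F_d$ *satisfy a relation at $\theta$* if there is a nonzero polynomial $P$ such that every word applied to $P(F_0,\dots,F_d)$ vanishes at $(0,\theta)$. The triple $(\theta,\Sigma,Y)$ has *finite type* if, for some $d$, any $d+1$ responses satisfy a relation at $\theta$.

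**Lemma 2.7.** Exact solvability at $\theta_0$ implies that $(\theta_0,\Sigma,Y)$ has finite type.

An *invariant cone* is a Zariski-closed subset of $\mathbb C^D$ that is stable under scalar multiplication, and under the local flows of $\theta\mapsto\chi_{E(\theta)}(\theta)$ for every analytic $E(\cdot)$.

**Theorem 2.8.** Fix $\Sigma$.

1. Suppose that $(\theta_0,\Sigma,Y)$ has finite type for a non-null set of real $Y$. Then $\theta_0$ lies in an invariant cone $\mathcal C$ such that $(\theta,c\Sigma,Y)$ has finite type for all $\theta\in\mathcal C$, $c\in\mathbb C$ and $Y\in\mathbb C^{n\times m}$.
2. If $(\theta,\Sigma,Y)$ has finite type for a non-null set of real pairs $(\theta,Y)$, then it has finite type for all pairs.

The proof uses only that $\phi$ and the $\chi_E$ are homogeneous polynomials. It therefore also applies to (2), with $G$ as the state.

### 2.3 From finite type to intrinsic dynamics

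**Definition 2.9 (Intrinsic model).** An *intrinsic model* at $(\theta_*,\Sigma,Y)$ consists of matrices $E_i$, algebraic analytic vector fields $\bar\chi_i$ near a point $\zeta_*$ of $\mathbb R^N$ or $\mathbb C^N$, and an analytic germ $\bar Z(t,\zeta)$, such that:

- the $\bar\chi_i$ and their iterated Lie brackets span the tangent space at $\zeta_*$;
- $\bar Z(t,\zeta)=Z(t,\theta)$ whenever $\zeta$ and $\theta$ are reached from $\zeta_*$ and $\theta_*$ by the same sequence of short flows of the $\bar\chi_i$ and the $\chi_{E_i}$.

**Lemma 2.10.** At a triple of finite type, the germ $\bar Z$ of every intrinsic model is D-algebraic.

The main example is the balanced dynamics (Arora et al., 2018; Bah et al., 2022). At a real balanced $\theta$ with $\phi(\theta)=Z$, one has $Z^\top Z=(U_1^\top U_1)^L$ and
$$\partial\phi(\theta)\chi_E(\theta)=K(Z)E:=\sum_{j=1}^L(ZZ^\top)^{\frac{L-j}L}E\,(Z^\top Z)^{\frac{j-1}L}.\tag{4}$$
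Let $\mathcal Z_k$ be the manifold of real matrices of rank $k$, with its usual rational charts. The next result shows that solving *any* level set would solve the balanced one.

**Proposition 2.11.** Let $\theta_0$ be real with $\operatorname{rank}\phi(\theta_0)\ge k\ge1$. Suppose that $(\theta_0,\Sigma,Y)$ has finite type for a non-null set of $Y$. Then, for all real $c$ and $Y$, the flow of
$$\dot Z=K(Z)(Y-cZ\Sigma)\tag{5}$$
is D-algebraic at every point of $\mathcal Z_k$.

### 2.4 A criterion for planar dynamics

**Theorem 2.12.** Let $F(x,q)$ be analytic on a connected open subset of $\mathbb R^2$ or $\mathbb C^2$, and let $\bar q(x)$ solve $dq/dx=F$. Let $\mathbb k\supseteq\mathbb C$ be a differential field of meromorphic germs that contains all $g_j=\frac1{j!}\partial_q^jF(x,\bar q(x))$, $j\ge1$. Suppose that none of
$$(E_0)\ \ \psi'+g_1\psi=0,\ \psi\ne0;\qquad (E_1)\ \ \psi'+g_1\psi=g_2;\qquad (E_2)\ \ \psi'+2g_1\psi=g_3$$
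has a solution in $\mathbb k$. Then no flow in coordinates $(x,q,\dots)$ with $\dot x\neq0$ and $\dot q=F(x,q)\dot x$ is D-algebraic.

## 3 Application to two-layer and deep linear networks

In this section the widths and $\Sigma$ are fixed. We begin with the input covariance.

**Theorem 3.1.** Let $L\ge2$ and $\phi(\theta_0)\ne0$. If the inputs are not whitened, then for almost every $Y$ the network is not exactly solvable at $\theta_0$.

### 3.1 Two-layer networks

Let $r$ be the hidden width and $S=U_2^\top U_2-U_1U_1^\top=W^\top JW$.

**Definition 3.2 (Quadratic condition).** A parameter satisfies the *quadratic condition* if the minimal polynomial of $H$ has degree at most two.

When $W$ has full rank, this condition and the polynomial involved depend only on $S$:

- If $r<n+m$, then $H$ is singular and $H^2-\lambda H=W(S-\lambda I)W^\top J$. The condition means that $S=\lambda I$, which is relaxed balance.
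- If $r\ge n+m$, then $H$ is similar to the symmetric matrix $G^{1/2}JG^{1/2}$, whose eigenvalues are the nonzero eigenvalues of $S$. The condition means that these take one positive and one negative value.

The second case includes $G=\operatorname{diag}(\alpha I_n,\beta I_m)$, the infinite-width limit of a Gaussian initialization (compare Tu et al., 2024). It reduces to the relaxed balanced case through the symmetry $G\mapsto G+\beta J$ of (2).

**Theorem 3.3.** Let $L=2$ and let $W$ have full rank at $\theta_0$. If the inputs are whitened and $\theta_0$ satisfies the quadratic condition, then the network is exactly solvable at $\theta_0$ for every $Y$. Otherwise, for almost every $Y$, it is not exactly solvable at $\theta_0$.

### 3.2 Deep networks

Balanced deep networks have an intrinsic dynamics, but it cannot be integrated.

**Theorem 3.4.** Let $L\ge3$ and $\operatorname{rank}\phi(\theta_0)\ge2$. For almost every $Y$, the network is not exactly solvable at $\theta_0$.

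Solvability is an open property on a level set, and so are the hypotheses of these negative statements. By considering a countable dense set of initializations, the null set of targets can therefore be chosen to depend only on the level set.

The last result also covers deep networks with one output or with a hidden layer of width one.

**Theorem 3.5.** Let $\max(n,m)\ge2$. If $L=2$, $r=1$ and the inputs are whitened, then the network is exactly solvable for all $(\theta_0,Y)$. In every other case, for almost every $(\theta_0,Y)$, it is not exactly solvable.

## Conclusion

Within D-algebraic formulas, the Riccati method already reaches every solvable two-layer network, and no deeper network of rank at least two is solvable. Two cases are left. For whitened deep networks of rank at most one, we treat almost every initialization but do not classify the exceptional ones. Deep networks with scalar input and scalar output are not covered.

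## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference* 11, 2022.
- L. Braun, C. Dominé, J. Fitzgerald, A. Saxe. Exact learning dynamics of deep linear networks with prior knowledge. NeurIPS, 2022.
- G. Casale. Feuilletages singuliers de codimension un, groupoïde de Galois et intégrales premières. *Ann. Inst. Fourier* 56, 2006.
- G. Casale, D. Davy. Spécialisation du groupoïde de Galois d'un champ de vecteurs. *Ann. Inst. Fourier* 72, 2022.
- G. Casale, J.-A. Weil. Galoisian methods for testing irreducibility of order two nonlinear differential equations. *Pacific J. Math.* 297, 2018.
- C. Dominé et al. From lazy to rich: exact learning dynamics in deep linear networks. ICLR, 2025.
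- K. Fukumizu. Effect of batch learning in multilayer neural networks. ICONIP, 1998.
- Y. Ilyashenko, S. Yakovenko. *Lectures on Analytic Differential Equations*. AMS, 2008.
- E. Kolchin. Algebraic groups and algebraic dependence. *Amer. J. Math.* 90, 1968.
- D. Kunin et al. Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. NeurIPS, 2024.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. NeurIPS, 2023.
- S. Marcotte, G. Peyré, R. Gribonval. Intrinsic training dynamics of deep neural networks. ICLR, 2026.
- J. Morales-Ruiz, J.-P. Ramis, C. Simó. Integrability of Hamiltonian systems and differential Galois groups of higher variational equations. *Ann. Sci. ÉNS* 40, 2007.
- M. van der Put, M. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.
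- A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- M. Singer. Liouvillian first integrals of differential equations. *Trans. AMS* 333, 1992.
- S. Tao. When parameter gradient flows close in representation space. arXiv:2610.27474, 2026.
- S. Tarmoun, G. França, B. Haeffele, R. Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. ICML, 2021.
- Z. Tu, S. Aranguri, A. Jacot. Mixed dynamics in linear networks: unifying the lazy and active regimes. NeurIPS, 2024.
- S. Y. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## A Summary of the results

Negative entries hold for almost every target. Each is proved by showing that the finite type property fails, which suffices by Lemma 2.7.

| Depth | Inputs | Initialization | Solvable | Key equation |
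|---|---|---|---|---|
| $2$ | whitened | full rank, quadratic condition | yes | (3) |
| $\ge2$ | not whitened | $\phi(\theta_0)\neq0$ | no | (7) |
| $2$ | whitened | quadratic condition fails | no | (9) |
| $\ge3$ | any | $\operatorname{rank}\phi(\theta_0)\ge2$ | no | (10) |
| $\ge3$ | whitened, $\max(n,m)\ge2$ | almost every | no | (11) |

## B Proofs of Lemmas 2.2, 2.7, 2.10 and Theorem 2.8

**Proof of Lemma 2.2.** The first three operations are immediate. An element that is algebraic over a differential field has all its derivatives in the algebraic extension it generates.

Substitution preserves polynomial relations, so it cannot increase transcendence degree. The derivatives of $F_1\circ F_2$ are polynomials in the $(\partial^\alpha F_1)\circ F_2$ and the $\partial^\alpha F_2$. The derivatives of positive order of $F^{-1}$ are rational in the $(\partial^\alpha F)\circ F^{-1}$. ∎

**Proof of Lemma 2.7.** Let $F$ be the given germ. If a germ vanishes on $\mathbb R\times\mathcal M_{\theta_0}$, so does any word applied to it. Indeed, the flows of the real fields $\chi_E$ preserve this set, and the complex fields are linear combinations of the real ones.

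On this set, each response therefore equals an element of the ring generated by the coordinates and the derivatives of $F$. This ring has finite transcendence degree $d$. Any $d+1$ responses thus satisfy a polynomial identity on the set. Every word applied to this identity vanishes at $(t,\theta_0)$ for $t$ near $t_1$, and hence at $t=0$ by analyticity. ∎

**Proof of Theorem 2.8.** For a tuple $\mathbf F$ of responses and an integer $e$, let $\mathcal V(\mathbf F,e)$ be the set of triples $(\theta,\Sigma,Y)$ at which $\mathbf F$ satisfies a relation of degree at most $e$.

*Step 1: $\mathcal V(\mathbf F,e)$ is Zariski closed.* Consider the matrix with entries $(\mathsf w\,\mathbf F^\alpha)(0,\theta)$, with rows indexed by words $\mathsf w$ and columns by multi-indices $|\alpha|\le e$. Its entries are polynomials in $(\theta,\Sigma,Y)$. A relation is a linear dependence among its finitely many columns, so it is characterized by the vanishing of minors.

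*Step 2: it is stable under the flows.* Fix the data and a relation $P$. The polynomials $\theta\mapsto(\mathsf wP(\mathbf F))(0,\theta)$ form a family that is stable under every $\chi_E$. Along a trajectory of $\chi_{E(\theta)}$ that starts at a common zero, all their time derivatives vanish initially. The trajectory therefore stays in their zero set.

*Step 3: it is stable under scaling.* Let $a$ and $b$ be the degrees of $\phi$ and $\chi_E$. For $\lambda,c\ne0$,
$$Z(t,\lambda\theta;\,c\Sigma,c\lambda^aY)=\lambda^aZ(c\lambda^{a+b-1}t,\theta;\,\Sigma,Y).$$
This change of variables multiplies each derivation and each response by a nonzero constant. It thus preserves $\mathcal V(\mathbf F,e)$.

*Step 4: conclusion.* In case 1, a single $d$ works for a non-null set of $Y$. For each $(d+1)$-tuple $\mathbf F$, some degree $e(\mathbf F)$ then works on a non-null subset. By Step 1, this degree works for all complex $Y$. Define
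$$\mathcal C=\{\theta:\ (\theta,c\Sigma,Y)\in\mathcal V(\mathbf F,e(\mathbf F))\text{ for all }c,\ Y,\ \mathbf F\}.$$
Steps 1–3 show that $\mathcal C$ is an invariant cone containing $\theta_0$, the value $c=0$ being reached by closedness. Case 2 is the same argument with $(\theta,Y)$ in place of $Y$. ∎

**Proof of Lemma 2.10.** Iterated Lie derivatives are mixed derivatives with respect to the flow times. Corresponding words applied to $Z$ and $\bar Z$ therefore agree at the base points. By Leibniz's rule, relations transfer to the model. There they hold identically, because the fields and their brackets span.

Consider the ring generated by all words applied to $\bar Z$ and all algebraic germs in $\zeta$. It has finite transcendence degree, and it is stable under $\partial_t$, the $\bar\chi_i$ and their brackets. Each $\partial/\partial\zeta_j$ is a combination of these fields with algebraic coefficients. The ring thus contains every partial derivative of $\bar Z$. ∎

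## C Proof of Proposition 2.11

Let $\mathcal C$ be the cone of Theorem 2.8, and let $\mathcal B$ be its set of real balanced points.

**Step 1: $\mathcal B$ contains a point of rank at least $k$.** We use the normalized margin computation of Lyu and Li (2020). Let $\Delta$ be a $k\times k$ minor of $\phi$ with $\Delta(\theta_0)\ne0$. The trajectory of $\dot\theta=\nabla\log|\Delta|$ from $\theta_0$ stays in $\mathcal C\cap\mathcal M_{\theta_0}$. Euler's identity and the Cauchy–Schwarz inequality give
$$\frac d{dt}\|\theta\|^2=2kL,\qquad \frac d{dt}\log|\Delta|\ge\frac{(kL)^2}{\|\theta\|^2}=\frac d{dt}\log\|\theta\|^{kL}.$$
So the trajectory exists for all $t\ge0$, $\|\theta\|\to\infty$, and $|\Delta(\theta/\|\theta\|)|$ is nondecreasing. Any limit point of $\theta/\|\theta\|$ lies in $\mathcal C$ and has end-to-end rank $k'\ge k$. It is balanced, because $\mathbf h$ is quadratic and conserved.

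**Step 2: balanced points carry an intrinsic model.** At a balanced point of rank $l$, the spaces $\operatorname{range}U_j=\operatorname{range}U_{j+1}^\top$ have dimension $l$. Parameters supported on these spaces form a subspace preserved by every $\chi_E$. The rank thus stays equal to $l$ along short flows.

By (4), these flows project to the flows of $K(\cdot)E$ on $\mathcal Z_l$, which are analytic and algebraic fields. In singular vector bases, $K(Z)$ multiplies entry $(i,i')$ by a number that vanishes only when $i,i'>l$. Its range is therefore the tangent space of $\mathcal Z_l$. Hence the flow of (5) is an intrinsic model.

**Step 3: conclusion.** On balanced points $\|\theta\|^2=L\operatorname{tr}\big((Z^\top Z)^{1/L}\big)$, so $\phi(\mathcal B)$ is closed. By Step 2, its intersection with $\mathcal Z_{k'}$ is also open in $\mathcal Z_{k'}$. So $\phi(\mathcal B)$ contains the closure of a connected component of $\mathcal Z_{k'}$.

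This closure contains $\mathcal Z_k$, except when $k=n=m$, in which case it contains one of the two components. Lemma 2.10 gives the claim at these points. In the exceptional case, left multiplication of $Z$ and $Y$ by a reflection preserves (5) and exchanges the components. ∎

## D Proof of Theorem 2.12

We use two classical facts about differential fields with constants $\mathbb C$.

- The field generated by a fundamental matrix of a linear system is a Picard–Vessiot extension. Its Galois group is algebraic, has dimension equal to the transcendence degree, and fixes only the base field. Restriction to a Picard–Vessiot subextension is onto (van der Put and Singer, 2003, Chapter 1).
- If primitives of elements of a field are algebraically dependent over it, then a nontrivial constant linear combination of them lies in that field (Ostrowski's theorem; see Kolchin, 1968).

**Step 1: variational equations.** Suppose that the flow is D-algebraic. Fix the extra coordinates and eliminate $t$ by Lemma 2.2. The general solution $Q(x,x_0,q_0)$ of $dq/dx=F$ is then D-algebraic near one initial point. Polynomial relations propagate by analytic continuation, so the same holds near every initial point of the domain. Write
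$$\Phi(c)=Q(x,x_0,\bar q(x_0)+c)-\bar q(x)=\sum_{j\ge1}a_j(x)c^j,\qquad \partial_x\Phi=\sum_{j\ge1} g_j\Phi^j.$$
It suffices to show that the $a_j$ have infinite transcendence degree.

Modulo $c^{N+1}$, the coefficients of $\Phi,\dots,\Phi^N$ form a fundamental matrix of a linear system over $\mathbb k$. So $\mathbb k(a_1,\dots,a_N)$ is a Picard–Vessiot extension. Let $\mathcal G_N$ be its group. For $\sigma\in\mathcal G_N$, the series $\sigma\Phi$ solves the same equation as $\Phi$. Hence $\sigma\Phi=\Phi\circ\tau_\sigma$ for a jet $\tau_\sigma$ with constant coefficients. This identifies $\mathcal G_N$ with an algebraic group of invertible $N$-jets.

**Step 2: order three.** Set $b_1=a_2/a_1$ and $b_2=a_3/a_1-b_1^2$. Then
$$a_1'=g_1a_1,\qquad b_1'=g_2a_1,\qquad b_2'=g_3a_1^2.$$
We claim that $b_1,b_2$ are algebraically independent over $\mathbb k(a_1)$. Otherwise, some nontrivial combination $c_1b_1+c_2b_2$ lies in $\mathbb k(a_1)$.

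Since $(E_0)$ has no solution, $a_1\notin\mathbb k$. Some $\sigma\in\mathcal G_3$ therefore satisfies $\sigma a_1=\lambda a_1$ with $\lambda\neq0,1$, and then $\sigma b_j-\lambda^jb_j$ is constant. Applying $\sigma$ to the combination shows that $b_j\in\mathbb k(a_1)$ for some $j\in\{1,2\}$.

Expand this $b_j$ in powers of $a_1$ over $\mathbb k$. We use a Laurent series if $a_1$ is transcendental, and the Kummer basis if it is algebraic. The derivation preserves each line $\mathbb k\,a_1^i$. The component $\psi a_1^j$ of $b_j$ thus has derivative $g_{j+1}a_1^j$. Then $\psi$ solves $(E_j)$, a contradiction.

**Step 3: all orders.** By Step 2, the subgroup of $\mathcal G_3$ that fixes $a_1$ has dimension two. It therefore consists of all jets $c+\alpha c^2+\beta c^3$. Hence $\mathcal G_N$ contains jets $c+c^2+\cdots$ and $c+c^3+\cdots$.

The commutator of $c+c^2+\cdots$ and $c+\beta c^{j+1}+\cdots$ is $c\pm(j-1)\beta c^{j+2}+\cdots$. By induction, $\mathcal G_N$ contains elements with every order of tangency to the identity. Each graded piece of this filtration is then a nontrivial algebraic subgroup of $(\mathbb C,+)$. So $\dim\mathcal G_N\ge N-1$ for all $N\ge3$. ∎

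**Two tools for applying the criterion.** The first is an *order rule*. Suppose that $g_1dx$ has at most a simple pole at a point, with residue $\varrho$, and that $\psi\neq0$ has order $e$ there. Then either $e=-j\varrho$, or the form $(\psi'+jg_1\psi)dx$ has order exactly $e-1$. Recall also that the orders of a nonzero rational function on the Riemann sphere sum to zero.

The second concerns the solution $\bar q=0$ of $F=g(x)\,q\,\frac{1+q}{1+\rho(x)q}$. Here $g_1=g$ and $g_{j+1}=jg\,r_j$, where $r_1=1-\rho$ and $r_2=\frac12\rho(\rho-1)$. Replacing $\psi$ by $r_j-\psi$ turns $(E_j)$ into
$$\psi'+jg\psi=r_j',\qquad j=1,2.\tag{6}$$

## E Proof of Theorem 3.1

Suppose that finite type holds for a non-null set of $Y$. By Proposition 2.11, the flow of (5) is D-algebraic on $\mathcal Z_1$.

**Step 1: a planar system.** Choose $c$ and an invariant plane of $\Sigma$ on which $c\Sigma=\operatorname{diag}(1,\kappa)$ with $\kappa\ne1$. Exchanging the axes replaces $\kappa$ by $1/\kappa$. We take $\kappa<1$, except that we replace $(L,\kappa)=(3,\frac14)$ by $(3,4)$.

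Let $Y=e_1y^\top$ with $y=(1,0)$, and let $Z=e_1z^\top$ with $z=\|v\|^{L-1}v$ in this plane. This family is invariant, and (5) becomes
$$\dot v=\|v\|^{L-1}\big(y-\|v\|^{L-1}\operatorname{diag}(1,\kappa)v\big).$$
Set $x=v_1^L$, $q=(v_2/v_1)^2$, $\alpha=2/L$, $\beta=2\kappa/L$ and $\gamma=(L-1)/2$. For small $x,q>0$,
$$\frac{dq}{dx}=-\frac{\alpha q}x-\frac{\beta q}{(1+q)^{-\gamma}-x}.\tag{7}$$
The right side is analytic across $q=0$. Along $\bar q=0$,
$$g_1=-\frac\alpha x-\frac\beta{1-x},\qquad g_2=-\frac{\beta\gamma}{(1-x)^2},\qquad g_3=-\beta\gamma\Big(\frac\gamma{(1-x)^3}-\frac{\gamma+1}{2(1-x)^2}\Big).$$

**Step 2: the criterion with $\mathbb k=\mathbb C(x)$.** The residues of $g_1dx$ at $0,1,\infty$ are $-\alpha$, $\beta$ and $\alpha-\beta$. Since $\beta\notin\mathbb Z$, $(E_0)$ has no solution.

Let $\psi$ solve $(E_j)$ with $j\in\{1,2\}$. By the order rule, $\psi$ vanishes at $0$, has order at least $-j$ at $1$, and has no other finite pole. It also vanishes at $\infty$, unless $j(\alpha-\beta)$ is a positive integer.

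With our choice of $\kappa$, that exception occurs only for $j=2$ and $(L,\kappa)=(2,\frac12)$. In this case $(E_2)$ says that $x^{-2}(1-x)g_3$ is the derivative of a rational function. This is false, since its residue at $0$ is $-\frac1{16}$.

In the remaining cases, summing orders excludes $j=1$. For $j=2$, it forces $\psi=Cx(1-x)^{-2}$, and then
$$\psi'+2g_1\psi=C\Big(\frac{2-2\beta}{(1-x)^3}+\frac{2\beta-2\alpha-1}{(1-x)^2}\Big).$$
This can equal $g_3$ only if $1+(\gamma-1)\beta-2\gamma\alpha=0$, that is, $(L-3)\kappa=L-2$. That equation fails for $0<\kappa<1$ and for $L=3$. Theorem 2.12 gives a contradiction. ∎

## F Proof of Theorem 3.3

For the positive statement, rescale time and the target so that $\Sigma=I$. Nearby points of $\mathcal M_{\theta_0}$ have full rank and the same $S$. They satisfy the same quadratic equation, so (3) applies to all of them.

If the inputs are not whitened, a short flow of some $\chi_E$ leads from $\theta_0\neq0$ to a point where $\phi\ne0$. Theorem 2.8 and Appendix E then give the result.

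It remains to treat $\Sigma=I$ when the minimal polynomial $\pi$ of $H$ has degree $d\ge3$. This part does not use the rank of $W$. We have $n+m\ge3$, and after transposing the network we may assume $m\ge2$.

Suppose that finite type holds for a non-null set of $Y$. The responses factor through $G$. Theorem 2.8 therefore gives an invariant cone $\mathcal C$ of complex symmetric matrices for (2). The matrices $\hat E$ generate the Lie algebra of the orthogonal group of $\langle u,v\rangle_J=u^\top Jv$. So $\mathcal C$ is stable under $G\mapsto gGg^\top$ for all $g\in SO(J,\mathbb C)$.

**Step 1: there is a vector $p$ with $\langle p,p\rangle_J=\langle p,Hp\rangle_J=0$ and $\langle Hp,Hp\rangle_J\ne0$.**

Call a linear form $\ell$ on $\mathcal A=\mathbb C[T]/(\pi)$ *nondegenerate* if $\ell(\pi/(T-s))\ne0$ for every root $s$ of $\pi$. Equivalently, the pairing $(f,f')\mapsto\ell(ff')$ is nondegenerate. Two such forms differ by multiplication by a unit of $\mathcal A$, and every unit of $\mathcal A$ is a square.

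The matrices $(\pi/(T-s))(H)$ are nonzero and $J$-self-adjoint. So the form $f\mapsto\langle p,f(H)p\rangle_J$ is nondegenerate for generic $p$. Replacing $p$ by $f_0(H)p$, with $f_0$ a unit, produces every nondegenerate form.

The coefficient of $T^{d-1}$ is a nondegenerate form that vanishes on $1$ and $T$. Adding a small multiple of the coefficient of $T^2$ gives the form we need.

**Step 2: a universal family in $\mathcal C$.**

Choose $u$ with $\langle u,u\rangle_J=0$ and $\langle u,p\rangle_J=1$. Let $\Pi$ be the $J$-orthogonal complement of $u$ and $p$. Decompose $G$ along $\mathbb Cu\oplus\Pi\oplus\mathbb Cp$. The terms that involve $u$ are
$$c_1uu^\top+(uv^\top+vu^\top)+c_2(up^\top+pu^\top),\qquad v\in\Pi.$$
Then $Hp=c_1u+v+c_2p$, so Step 1 gives $c_1=0$ and $\langle v,v\rangle_J\ne0$.

Let $g_s$ multiply $u$ by $s$, multiply $p$ by $1/s$, and fix $\Pi$. As $s\to\infty$,
$$s^{-1}g_sGg_s^\top\to uv^\top+vu^\top\in\mathcal C.$$
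By Witt's theorem and scaling, $\mathcal C$ contains *all* matrices $uv^\top+vu^\top$ with $u\ne0$, $\langle u,u\rangle_J=\langle u,v\rangle_J=0$ and $\langle v,v\rangle_J\ne0$. An isometry of determinant $-1$ can be corrected by the reflection in $v$, which only changes the sign of the matrix.

**Step 3: an intrinsic model of dimension three.**

Work in the block formed by the first output and the first two inputs. Let $e_\pm=\frac12(1,\pm i)^\top$. For $b,\nu\ne0$, set
$$u=(1,\ b^{-1}e_++be_-),\qquad w=(0,\ be_--b^{-1}e_+),\qquad v=\tfrac a2u+\nu w.$$
These satisfy the conditions of Step 2, with $\langle v,v\rangle_J=\nu^2$. So $\mathcal C$ contains $G=\begin{pmatrix}a&z^\top\\z&B\end{pmatrix}$, where
$$z=\frac{a-\nu}b\,e_++b(a+\nu)\,e_-,\qquad B=\frac a2I+\frac{a-2\nu}{b^2}\,e_+e_+^\top+b^2(a+2\nu)\,e_-e_-^\top.$$

For $E=e^\top$ in this block, (2) reads $\dot a=2e^\top z$, $\dot z=(aI+B)e$ and $\dot B=ez^\top+ze^\top$. Substitution shows that the fields for $e=2e_\pm$ are tangent to the family, and equal
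$$\bar\chi_\pm=b^{\pm1}\big(2(a\pm\nu)\partial_a+\nu\partial_\nu\mp b\,\partial_b\big).$$
Their bracket is $2b\,\partial_b$, and the three fields span when $\nu\ne0$.

Take the target $Y=2e_+^\top$. Write $z=z_+e_++z_-e_-$. The training field is $\frac12(2-z_+)\bar\chi_+-\frac12z_-\bar\chi_-$, that is,
$$\dot a=2(a+\nu)(b-a+\nu),\qquad\dot\nu=\nu(b-a),\qquad\dot b=-b(b+\nu).\tag{8}$$
By Lemma 2.10, $z_\pm$ are D-algebraic functions of time and of the initial point.

Now $a,\nu=\frac12(z_-/b\pm bz_+)$, and
$$\dot z_-=-\tfrac32az_-+\tfrac12b^2(a+2\nu)(2-z_+).$$
The right side is a Laurent polynomial in $b$ with leading term $-\frac14z_+(2-z_+)b^3$. Hence $a,\nu,b$ are algebraic over $\mathbb C(z_+,z_-,\dot z_-)$, and the flow of (8) is D-algebraic.

In the variables $x=a/\nu$ and $q=b/\nu$, this flow follows $\nu X$, where
$$X=\big(2-x^2+(x+2)q\big)\partial_x+q(x-1-2q)\partial_q.\tag{9}$$

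**Step 4: no invariant algebraic curve of $X$ passes through $o=(-1,-1)$.**

The field $X$ vanishes at $o$, with eigenvalues $\frac12(3\pm i\sqrt3)$. It also vanishes at $o'=(2,\frac12)$, with eigenvalues $\frac14(-9\pm\sqrt{57})$. At both points the ratio of the eigenvalues is neither rational nor a negative real number.

By Poincaré's linearization theorem (Ilyashenko and Yakovenko, 2008, §5), $X=\lambda_1\xi\partial_\xi+\lambda_2\eta\partial_\eta$ in local analytic coordinates at each point. The two axes are the only invariant analytic branches through the point.

Suppose that $P$ is an irreducible polynomial with $P(o)=0$ and $XP=kP$, where $k=k_0+k_1x+k_2q$. At $o$ and $o'$, $P$ is a unit times $\xi^{\epsilon_1}\eta^{\epsilon_2}$ with $\epsilon_i\in\{0,1\}$. So $k$ takes the value $\epsilon_1\lambda_1+\epsilon_2\lambda_2$ there. We obtain two further constraints.

- The quadratic part of $X$ is $X_2=x(q-x)\partial_x+q(x-2q)\partial_q$. The top-degree form of $P$ is a product of invariant lines of $X_2$, so we may write it as $x^iq^j(2x-3q)^l$. This gives $k_1=-i+j-l$ and $k_2=i-2j-2l$.
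- On the invariant line $q=0$, $P$ is a nonzero multiple of $(x-\sqrt2)^s(x+\sqrt2)^{s'}$. This gives $k_0=\sqrt2(s'-s)$ and $k_1=-s-s'$.

Thus $k$ is real. It follows that $P$ contains both branches at $o$ and that $k(o)=3$. This forces $k_0=0$, $k_1=-2s$ and $k_2=2s-3$.

Next, $k(o')=-3s-\frac32$ is rational and nonzero, so it equals $-\frac92$. Hence $s=1$ and $k=-2x-q$. The only possibilities for $(i,j,l)$ are $(1,0,1)$ and $(5,3,0)$.

The first is impossible, because an irreducible conic is smooth. In the second, the homogeneous part $P_7$ of degree seven must satisfy
$$(X_2-k)P_7=-(2q\partial_x-q\partial_q)(x^5q^3)=x^4q^3(3x-10q).$$
On monomials,
$$(X_2-k)\,x^{7-j}q^j=x^{7-j}q^j\big((2j-5)x+(8-3j)q\big),$$
and neither coefficient ever vanishes. Comparing the lowest and highest powers of $q$ forces $P_7=Cx^4q^3$. This yields $C(x-q)=3x-10q$, a contradiction.

**Step 5: the criterion.**

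Write (9) as $dq/dx=F(x,q)$, and let $\bar q$ describe a generic piece of a branch through $o$. By Step 4, $\bar q$ is transcendental over $\mathbb C(x)$. So $\mathbb k=\mathbb C(x,\bar q)$ is isomorphic to $\mathbb C(x,q)$ with the derivation $\mathcal D=\partial_x+F\partial_q$.

Near $o$, the function $\lambda_1\log\eta-\lambda_2\log\xi$ is a first integral. Its $q$-derivative $\psi_0$ is meromorphic. Set
$$\psi_1=-\frac{\partial_q\psi_0}{2\psi_0},\qquad \psi_2=\frac{\partial_q\psi_1+\psi_1^2}{3}.$$
Using $\partial_q\mathcal D=\mathcal D\partial_q+(\partial_qF)\partial_q$, one finds that each $\psi_j$ solves $(E_j)$.

If a rational $\psi$ solves $(E_0)$, then $\psi/\psi_0$ is a meromorphic first integral at $o$. If it solves $(E_j)$ with $j=1,2$, the same is true of $(\psi-\psi_j)/\psi_0^j$. Any such first integral is constant, since otherwise its level curves would give infinitely many invariant branches through $o$.

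By Step 4, $\psi$ is finite at generic points of both branches, and neither branch is vertical. As a function of $q$, $\psi_0$ has a simple pole at these points, with residue $R=\lambda_1$ on one branch and $R=-\lambda_2$ on the other. We evaluate the constant there.

- For $(E_0)$, it is $0$, so $\psi=0$.
- For $(E_1)$, it is $-1/(2R)$.
- For $(E_2)$, it is $1/(12R^2)$.

The last two cases would require $\lambda_1^2=\lambda_2^2$, which is false. Theorem 2.12 now contradicts Step 3. ∎

## G Proof of Theorem 3.4

Suppose that finite type holds for a non-null set of $Y$. Apply Proposition 2.11 with $k=2$, $c=0$ and $Y=\operatorname{diag}(\omega,1)$ padded with zeros, where $\omega$ is a real transcendental number.

**Step 1: a planar system.** The positive definite $2\times2$ blocks form an invariant family of (5). Write $Z=O\operatorname{diag}(z_1,z_2)O^\top$, where $z_1>z_2>0$ and $O$ is the rotation of angle $\varphi$. With $\tilde Y=O^\top YO$, equation (4) gives
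$$\dot z_i=Lz_i^{2-2/L}\tilde Y_{ii},\qquad \dot\varphi=\frac{z_1+z_2}{z_1^{2/L}-z_2^{2/L}}\,(1-\omega)\sin\varphi\cos\varphi.$$
Set $x=(z_2/z_1)^{1/L}$, $q=\tan^2\varphi$ and $N=L-2\ge1$. Then
$$\frac{dq}{dx}=g\,q\,\frac{1+q}{1+\rho q},\qquad g=\frac{2(1-\omega)(1+x^L)}{x(1-x^2)(x^N-\omega)},\qquad\rho=\frac{\omega x^N-1}{x^N-\omega}.\tag{10}$$

**Step 2: the criterion with $\mathbb k=\mathbb C(x)$ and $\bar q=0$.** The form $g\,dx$ has only simple poles. Its residues are $2(\omega-1)/\omega$ at $0$ and $2(1-\omega)$ at $\infty$. The residue is $-2$ at $1$, and also at $-1$ when $L$ is even. At a root $x_*$ of $x^N=\omega$, it equals
$$\frac{2(1-x_*^N)(1+x_*^L)}{Nx_*^N(1-x_*^2)}.$$
This is transcendental, being a nonconstant rational function of $x_*$ over $\mathbb Q$. In particular, $(E_0)$ has no solution.

The functions $r_1,r_2$ in (6) are nonconstant rational functions of $x^N$, finite at $0$ and $\infty$. The only poles of $r_j$ are the $N$ roots $x_*$, each of order $j$. So a rational solution $\psi$ of (6) is nonzero, and the order rule shows that it has:

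- order at least $N$ at $0$ and at $\infty$;
- order at least $1$ at $x=1$;
- order at least $-j$ at each $x_*$;
- no other pole.

Its orders sum to at least $2N+1-jN>0$, which is impossible. Theorem 2.12 gives a contradiction. ∎

For $L=2$ the function $\rho$ is constant, so this obstruction disappears, in agreement with Example 2.4.

## H Proof of Theorem 3.5

If $L=2$ and $r=1$, then $S$ is a scalar and $H^2=SH$. With whitened inputs, (3) applies on every level set.

In every other case, suppose that solvability holds for a non-null set of pairs. By Lemma 2.7 and Theorem 2.8, finite type then holds for all $(\theta,Y)$. Appendix E excludes non-whitened inputs, so we may take $\Sigma=I$.

If $L=2$ and $r\ge2$, choose $W$ whose only nonzero columns are the first and the $(n+1)$-st basis vectors. Then $H$ has eigenvalues $1,-1,0$, which contradicts Appendix F.

Now let $L\ge3$. After transposing, we may assume $m\ge2$. Consider the following chain of width one, padded with zeros:
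$$U_1=v^\top,\quad v\in\mathbb R^2\setminus\{0\},\qquad U_2=\|v\|,\qquad U_3=\dots=U_L=\sqrt{1+\|v\|^2}.$$
Write $A=U_L\cdots U_2$. By the conservation laws, the field associated with $E=e_1e^\top$, $e\in\mathbb R^2$, is tangent to this family. It reads $\dot v=Ae$, so the family is an intrinsic model.

The output is $Av^\top$, and $v$ is an algebraic function of it. By Lemma 2.10, the flow of $\dot v=A(y-Av)$ is D-algebraic for a unit vector $y$.

Let $\varphi$ be the angle between $v$ and $y$. Set $x=\|v\|^2$, $q=\tan^2(\varphi/2)$ and $P=x(1+x)^{(L-2)/2}$. For small $x,q>0$,
$$\frac{dq}{dx}=g\,q\,\frac{1+q}{1+\rho q},\qquad g=-\frac1{x(1-P)},\qquad\rho=-\frac{1+P}{1-P}.\tag{11}$$

Take $\bar q=0$ and $\mathbb k=\mathbb C(x,\sqrt{1+x})$, whose elements are meromorphic near $[0,\infty)$. At the positive root of $P=1$, the residue of $g\,dx$ is $1/(xP')$. It lies in $(0,1)$ because $L\ge3$. So $(E_0)$ has no solution.

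Near $0$, the equation $a'=ga$ has a meromorphic solution $a=x^{-1}(1-x+\cdots)$. Equation (6) says that $(a^j\psi)'=a^jr_j'$, where
$$r_1=\frac2{1-P},\qquad r_2=\frac{1+P}{(1-P)^2}.$$
The residues at $0$ of $ar_1'$ and $a^2r_2'$ are $2$ and $3L-2$. Neither function is therefore the derivative of a meromorphic function, and $(E_1)$ and $(E_2)$ have no solution. Theorem 2.12 gives a contradiction. ∎
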